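# Exact limits on the gain from smooth heavy-tailed errors in the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Yu, Shi and Xuan state the classical convergence rates for smoothed least absolute deviation estimation in the functional linear model, assuming only that the error density has a bounded second derivative. We determine how far these rates can be improved for Gaussian curves with polynomially decaying eigenvalues. Suppose that the density has a bounded derivative of order $\nu\ge2$ and is at most a multiple of $(1+|x|)^{-p-1}$. Some such density permits a polynomial improvement if and only if $(\nu-2)p<2$. In that case we find the minimax rates, without logarithmic loss, over the densities whose Hellinger modulus has the largest possible order. When $\nu=2$ and the density is unknown, they are the classical rates with $n$ replaced by $n^{1+2/(3p+3)}$. Knowing the density and the covariance gives a further polynomial gain. An estimator built from near ties among outlying residuals attains the unknown-density rates without knowing $\nu$ or $p$, provided that the eigenfunctions are known or the smoothness of the slope is below an explicit threshold.

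**Mathematics Subject Classification (2020).** 62G05, 62C20, 62R10

**Keywords.** Adaptive estimation, functional principal component analysis, heavy tails, minimax lower bound, smoothed least absolute deviation

## 1. Introduction

The functional linear model (FLM) relates a scalar response to a random curve through a slope function. Suppose that the covariance eigenvalues decay like $j^{-a}$ and the coefficients of the slope like $j^{-b}$. The classical rates for the squared estimation error and the mean squared prediction error (MSPE) are

$$n^{-\frac{2b-1}{a+2b}}\quad\text{and}\quad n^{-\frac{a+2b-1}{a+2b}}.\tag{1.1}$$

He et al. [1] state these rates for a smoothed least absolute deviation (SLAD) estimator designed for heavy-tailed errors. (Their Theorem 2.3 omits the square on the norm, and Theorem 2.3 below shows that it is needed.) Their only condition on the error density is $\sup|f''|<\infty$.

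Matching lower bounds, as in [2, 3], are proved at regular error laws, and work on robust functional regression treats heavy tails as a source of loss [4]. Neither settles whether (1.1) is optimal at every density allowed in [1].

When the Fisher information is finite, not knowing the density costs nothing to first order in location and regression problems [5, 6]. Faster rates are known for densities with jumps or singularities [7]. Compton and Schramm [8] give a regression lower bound in terms of the Hellinger modulus, together with adaptive estimators for symmetric log-concave errors and their mixtures. In the location model, Gupta, Lee and Price [9] attain the Fisher information of a smoothed version of an unknown symmetric density. The closest result to ours is that of Compton and Valiant [10]. They use randomly perturbed step densities, depending on $n$, to show that an unknown density can prevent attainment of the Hellinger rate. To our knowledge, exact rates have not been found for smooth heavy-tailed densities.

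For Gaussian curves, we establish three results.

(i) A lower bound holds at every smooth density with a given tail envelope. It is attained when the Hellinger modulus has maximal order and the density and covariance are known (Theorem 2.3).

(ii) If such a density is unknown, a polynomially larger lower bound holds. It applies to almost every member of a fixed family of densities, all within one percent of a Student density at every point (Theorem 2.4).

(iii) One estimator attains (1.1) for every error law and is polynomially faster in the setting of (ii). It matches the lower bound there if $b$ is not too large or the eigenfunctions are known (Theorem 2.7). SLAD with a compactly supported kernel and a small bandwidth gains nothing in estimation rate on the same family (Proposition 2.8).

For a bounded second derivative and Cauchy-type tails, the resulting effective sample size is $n^{4/3}$.

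Section 2 defines the estimator and proves the results. Section 3 summarizes the algorithm, and Section 4 concludes.

## 2. Methodology and main conclusions

### 2.1. Methodology

We observe independent copies of

$$Y=\langle X,\beta\rangle+\epsilon,\tag{2.1}$$

where $X$ is a centered random element of $L^2[0,1]$ and $\epsilon$ is independent of $X$. The covariance operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and an orthonormal eigenbasis $(\phi_j)$. With $\|g\|_\Gamma^2=\langle g,\Gamma g\rangle$, we have $\mathrm{MSPE}=\|\hat\beta-\beta\|_\Gamma^2$.

The estimator splits the sample into four equal parts. In describing and analyzing it, we write $n$ for the size of one part, which affects only constants. Put $\ell=\log n$.

**The basic step.** Take a slope $\tilde\beta$, a score function $\psi$ and a cutoff $m$. On a fresh part, form

$$r_i=Y_i-\langle X_i,\tilde\beta\rangle,\qquad \hat A=\frac1n\sum_i\psi'(r_i),\qquad \tilde Y_i=\langle X_i,\tilde\beta\rangle+\frac{\psi(r_i)}{\hat A}.$$

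Let $\mathrm{Step}(\tilde\beta,\psi,m)$ minimize $\sum_i(\tilde Y_i-\langle X_i,g\rangle)^2$ over $g\in S$, and let it be zero if $\hat A=0$. Here $S$ is spanned by the first $m$ eigenfunctions of $\hat\Gamma=n^{-1}\sum_iX_i\otimes X_i$, or by $\phi_1,\dots,\phi_m$ if these are known.

**The pilot.** Let $\psi_0=2\Phi-1$, where $\Phi$ is the standard normal distribution function. This is the SLAD score for the Gaussian kernel with bandwidth one. On the first part, compute

$$\tilde\beta=\mathrm{Step}\big(0,\psi_0,\lceil n^{1/(a+2b)}\rceil\big).$$

All later residuals are taken from $\tilde\beta$.

**Scores built from outliers.** Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi_T(x)=\chi(|x|-T)$ and $K(z)=e^{-z^2/2}$. From the residuals of the second part, define

$$\psi_{h,T}(x)=-\chi_T(x)\sum_i\chi_T(r_i)\,K'\Big(\frac{x-r_i}{h}\Big).\tag{2.2}$$

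This score draws an outlying residual toward other outliers at a distance of order $h$. The candidates are $\psi_0$, to which we assign $h=1$, and all $\psi_{h,T}$ for which $h\in[n^{-1/3},1]$ and $T\in[1,n]$ are integer powers of two.

**Selection.** For each candidate, put $v=\psi^2+h^2\psi'^2$. On the third part, compute

$$\bar A=\frac1n\sum_i\psi'(r_i),\qquad \bar V=\frac1n\sum_iv(r_i)+\frac{\ell^3\sup v}{n},\qquad \hat N=\frac{n\bar A^2}{\bar V}.\tag{2.3}$$

A candidate is *admissible* if $\bar A>0$ and $\hat Nh^2\ge\ell^4$. Choose the admissible $\psi$ with the largest $\hat N$. On the fourth part, compute

$$\hat\beta=\mathrm{Step}(\tilde\beta,\psi,\hat m),\qquad \hat m=\lceil\hat N^{1/(a+2b)}\rceil.\tag{2.4}$$

If no candidate is admissible, set $\hat\beta=\tilde\beta$.

### 2.2. Main conclusions

Let $G(x)=(1+|x|)^{-p-1}$, where $p>0$, and define the Hellinger modulus

$$H_f^2(t)=\int\Big(\sqrt{f(x-t)}-\sqrt{f(x)}\Big)^2dx.$$

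For an integer $\nu\ge2$, put

$$\alpha=\frac{\nu p}{p+1},\qquad \kappa=\frac{2-\alpha}{\nu+1},\qquad s=\frac{a+2b-1}{2}.$$

**Condition 2.1.** $X$ is Gaussian, and $c_0^{-1}j^{-a}\le\lambda_j\le c_0j^{-a}$ with $a>1$.

**Condition 2.2.** The slope belongs to $\mathcal B=\{\sum_j\gamma_j\phi_j:|\gamma_j|\le c_0j^{-b}\}$, where $b>1+a/2$.

**Condition 2.3.** The error density belongs to the class $\mathcal F$ of densities with $f\le MG$ and $|f^{(\nu)}|\le M$.

**Condition 2.4.** We have $\alpha<2$, and the density belongs to
$$\mathcal F^\star=\{f\in\mathcal F:H_f^2(t)\ge c_1t^\alpha\text{ for }0<t\le c_1\}.$$

**Remark 2.1.** Conditions 2.1 and 2.2 are assumed throughout. They are the conditions of [1] for Gaussian curves, without the eigenvalue spacing requirement. For $\nu=2$, Condition 2.3 adds a tail envelope to the error condition of [1]. The inequality $\alpha<2$ is equivalent to $(\nu-2)p<2$, so it always holds when $\nu=2$. Lemma 2.2 then gives $H_f^2(t)\le C|t|^\alpha$ on $\mathcal F$. Thus $\mathcal F^\star$ consists of densities whose modulus has the largest possible order.

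The constants $c,C>0$ depend only on the parameters of these classes and of the constructions below. Define

$$\bar m_n=\big\lceil n^{1/(1+s\min(\alpha,2))}\big\rceil,\qquad m_n=\big\lceil n^{(1+\kappa)/(a+2b)}\big\rceil.$$

For any estimator $\hat\beta$, let $\mathcal E(m,c)$ be the event

$$\|\hat\beta-\beta\|^2\ge cm^{1-2b}\quad\text{and}\quad\mathrm{MSPE}\ge cm^{1-a-2b}.$$

Up to a change of $c$, this event is implied by

$$\sum_{j=m+1}^{2m}\langle\hat\beta-\beta,\phi_j\rangle^2\ge cm^{1-2b}.\tag{2.5}$$

**Lemma 2.2.** *Let $f\in\mathcal F$ and $0<\delta\le1$. Put $w=G^{1/\nu}$ and $g_\delta=G\min(1,\delta^2/w^2)$. Then*

*(i) $|f'|\le CG/w$;*

*(ii) $\{f(x-t)-f(x)\}^2\le C(1+|t|/\delta)^{2p+6}\{f(x)+g_\delta(x)\}g_\delta(x)$ for all $x,t$;*

*(iii) $\big(\sqrt{f(x-\delta)}-\sqrt{f(x)}\big)^2\le Cg_\delta(x)$;*

*(iv) $\int g_\delta\le C\delta^{\min(\alpha,2)}$ if $\alpha\ne2$.*

*Proof.* We repeatedly use $G(x-t)\le(1+|t|)^{p+1}G(x)$. Fix $x$ and write $w=w(x)\le1$. The Taylor polynomial of degree $\nu-1$ of $z\mapsto f(x+wz)$ is bounded by $CG(x)$ on $[-1,1]$, and hence so are its coefficients. Together with the bound on $f^{(\nu)}$, this gives $|f^{(j)}|\le CG/w^j$ for $j\le\nu$, which proves (i).

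For $|t|\le w$, it follows that $0\le f(x)+tf'(x)+Ct^2G(x)/w^2$. Choose $|t|=w\{f(x)/(MG(x))\}^{1/2}$, with sign opposite to that of $f'(x)$. We obtain a local form of Glaeser's inequality [11],

$$f'^2\le CfG/w^2.$$

It also holds at zeros of $f$, where $f'=0$.

Where $w\ge\delta$, we have $g_\delta=G\delta^2/w^2$, and a second-order Taylor expansion gives (ii). Where $w<\delta$, we have $g_\delta=G$, and (ii) follows from the envelope.

The left side of (iii) is at most both $|f(x-\delta)-f(x)|$ and $\{f(x-\delta)-f(x)\}^2/f(x)$. Apply (ii) to the first bound when $f\le g_\delta$, and to the second otherwise.

If $\alpha>2$, then $G/w^2$ is integrable, and (iv) follows. If $\alpha<2$, put $R=\delta^{-\nu/(p+1)}$. Direct integration shows that, for $\theta R\ge1$,

$$\int_{|x|\le\theta R}g_\delta\le C\theta^{(2-\alpha)(p+1)/\nu}\delta^\alpha,\qquad \int_{|x|\ge\theta R}g_\delta\le C\theta^{-p}\delta^\alpha.\tag{2.6}$$

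Take $\theta=1$. □

**Theorem 2.3 (known density).**

*(1) Let $\alpha\ne2$. There is $c>0$ such that, for all large $n$, every $f\in\mathcal F$ and every estimator, even one that uses $f$ and $\Gamma$,*
$$\sup_{\beta\in\mathcal B}P\{\mathcal E(\bar m_n,c)\}\ge\tfrac12.$$

*(2) Under Condition 2.4, some estimator using $f$ and $\Gamma$ satisfies, uniformly over $\mathcal B$,*
$$\|\hat\beta-\beta\|^2=O_p(\bar m_n^{1-2b}),\qquad\mathrm{MSPE}=O_p(\bar m_n^{1-a-2b}).$$

*Proof.* (1) Let $m=L\bar m_n$ for a large integer $L$. Put $\delta=m^{-s}$, $\omega=\int g_\delta$ and $q=(f+g_\delta)/(1+\omega)$, and write $f_t=f(\cdot-t)$. The inequality $\log x\le x-1$ and Lemma 2.2(ii) give

$$\mathrm{KL}(f_t\|q)\le\int\frac{(f_t-f-g_\delta)^2}{f+g_\delta}\le C(1+|t|/\delta)^{2p+6}\omega.\tag{2.7}$$

By the Varshamov–Gilbert lemma [12], there are at least $2^{m/8}$ vectors $\theta\in\{-1,1\}^m$ at mutual Hamming distance at least $m/8$. Put
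$$\beta_\theta=c_0(2m)^{-b}\sum_{j=1}^m\theta_j\phi_{m+j}\in\mathcal B.$$
Each $\langle X,\beta_\theta\rangle$ is centered Gaussian with variance at most $C\delta^2$.

Use as reference the law under which $Y$ has density $q$ and is independent of $X$. By (2.7), the mutual information between a uniformly chosen $\theta$ and the sample is at most $Cn\omega\le C\bar m_n=Cm/L$. For large $L$, Fano's inequality gives (2.5) with probability at least $1/2$ for some $\theta$.

(2) We use the theorem of Le Cam and Birgé [13]. If a model is covered by at most $\exp(n\eta_n^2)$ Hellinger balls of radius $\eta_n$, and $n\eta_n^2\ge1$, then some estimator with values in the model has Hellinger error $O_p(\eta_n)$, uniformly over the model.

The squared Hellinger distance between the laws with slopes $\beta,\beta'\in\mathcal B$ is $EH_f^2(\langle X,\beta-\beta'\rangle)$. By Lemma 2.2, Condition 2.4 and the boundedness of $\mathcal B$, it is of exact order $\|\beta-\beta'\|_\Gamma^\alpha$.

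Let $m=\bar m_n$. Round the first $m$ coordinates $\lambda_j^{1/2}\gamma_j$ toward zero with mesh $m^{-s-1/2}$, and set the others to zero. This gives a $Cm^{-s}$-net of $\mathcal B$ in $\|\cdot\|_\Gamma$, with log-cardinality at most
$$\sum_{j\le m}\log\{C(m/j)^{s+1/2}\}\le Cm.$$
Since $nm^{-\alpha s}\asymp m$, the MSPE bound follows. Finally, $\hat\beta\in\mathcal B$ implies $\|\hat\beta-\beta\|^2\le Cm^a\,\mathrm{MSPE}+Cm^{1-2b}$. □

Part (1) is a functional counterpart of the lower bound in [8]. When $\alpha>2$, it shows that (1.1) cannot be improved at any $f\in\mathcal F$. When $\alpha=2$, applying it with a slightly smaller $p$ excludes every polynomial improvement.

We now assume $\alpha<2$ and construct members of $\mathcal F^\star$, using the random-sign perturbations of nonparametric testing [14]. Let $f_0\asymp G$ be the Student density with $p$ degrees of freedom. Fix a nonzero smooth function $\rho$, supported in $[1/4,3/4]$, with $\int\rho=0$.

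For $l\ge0$, divide $J_l=[2^l,2^{l+1})$ into $\lceil2^l/w(2^l)\rceil$ cells of equal length $w_l$. Then

$$w_l\asymp2^{-l(p+1)/\nu},\qquad 2^lw_l^\nu\asymp w_l^\alpha.\tag{2.8}$$

For a cell $k$ of $J_l$ with left endpoint $x_k$, and for signs $\varsigma_k=\pm1$, define

$$d_k(x)=\eta\,w_l^\nu\rho\Big(\frac{|x|-x_k}{w_l}\Big),\qquad f_\varsigma=f_0+\sum_k\varsigma_kd_k.\tag{2.9}$$

Fix $\eta>0$ so small that $|f_\varsigma/f_0-1|\le0.01$ everywhere. These densities are symmetric, positive and infinitely differentiable, and they do not depend on $n$. Let $\Pi$ be the law of independent fair signs.

**Theorem 2.4 (unknown density).** *Let $\alpha<2$, let $M$ be sufficiently large and let $c_1$ be sufficiently small. Then every $f_\varsigma$ belongs to $\mathcal F^\star$. There is $c>0$ such that every sequence of estimators, which may use $\Gamma$ but not $f$, satisfies*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F^\star}\ \sup_{\beta\in\mathcal B}P_{f,\beta}\{\mathcal E(m_n,c)\}\ge c.$$

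*Moreover, for $\Pi$-almost every $\varsigma$,*

$$\limsup_{n\to\infty}\ \sup_{\beta\in\mathcal B}P_{f_\varsigma,\beta}\{\mathcal E(m_n,c)\}\ge c.$$

*Proof.* The $d_k$ have disjoint supports and $|d_k^{(\nu)}|\le C$, so $f_\varsigma\in\mathcal F$.

For small $t>0$, take the largest $l$ such that $w_0,\dots,w_l\ge4t$. Then $t/w_l\in[c,1/4]$, and a shift by $t$ keeps every bump of level at most $l$ inside its cell. Also, $\int\{\rho(z-u)-\rho(z)\}^2dz$ is bounded below for $u\in[c,1/4]$. Since $|f_0'|\le CG$,

$$\int_{J_l}\{f_\varsigma(x-t)-f_\varsigma(x)\}^2dx\ge(c\eta^2-Ct^2)\,2^lw_l^{2\nu}.$$

Both densities are at most $Cw_l^\nu$ on $J_l$. By (2.8), $H_{f_\varsigma}^2(t)\ge ct^\alpha$ for small $t$, so $f_\varsigma\in\mathcal F^\star$.

Now draw $\varsigma$ from $\Pi$. The error vector has the smooth positive density $q(z)=E_\Pi\prod_if_\varsigma(z_i)$. The conditional density of $\epsilon_1$ given the other errors is

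$$f_0+\sum_k\bar\varsigma_kd_k\ge f_0/2,\qquad \bar\varsigma_k=E(\varsigma_k\mid\epsilon_2,\dots,\epsilon_n).$$

If none of $|\epsilon_2|,\dots,|\epsilon_n|$ lies in cell $k$, their likelihood does not involve $\varsigma_k$, and $\bar\varsigma_k=0$. Thus a cell of level $l$ satisfies

$$E\bar\varsigma_k^2\le\min(1,Cnw_l^{\nu+1}),\qquad\int d_k'^2/f_0\le Cw_l^{\nu-1}.$$

There are $2^l/w_l$ such cells. Since $\partial_1\log q$ is the derivative of the logarithm of the conditional density,

$$I_n:=E\{\partial_1\log q(\epsilon)\}^2\le C\int\frac{f_0'^2}{f_0}+C\sum_lw_l^{\alpha-2}\min(1,nw_l^{\nu+1})\le Cn^\kappa.\tag{2.10}$$

For the last inequality, split the sum at $w_l=n^{-1/(\nu+1)}$ and use $\alpha-2<0<\alpha+\nu-1$.

In the mixture model, the score for $\gamma_j$ is $-\sum_i\langle X_i,\phi_j\rangle\,\partial_i\log q(\epsilon)$. The curves are centered, mutually independent and independent of the errors. The Fisher information for $\gamma_j$ is therefore $n\lambda_jI_n$.

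Let $m=m_n$. Give $\gamma_{m+1},\dots,\gamma_{2m}$ independent cosine-squared priors on $[-c_0(2m)^{-b},c_0(2m)^{-b}]$, and set the other coefficients to zero. The van Trees inequality [15] bounds the Bayes squared error below by the reciprocal of the sum of the model and prior informations. Applied with the other coordinates given, it yields

$$E(\hat\gamma_j-\gamma_j)^2\ge(n\lambda_jI_n+Cm^{2b})^{-1}\ge cm^{-2b}.$$

Apply this to the estimates $\langle\hat\beta,\phi_j\rangle$ clipped to the prior interval. Their total squared error is at most $Cm^{1-2b}$ and has mean at least $cm^{1-2b}$. Clipping can only decrease the error, so (2.5) holds with Bayes probability at least $c$. This proves the first bound.

For the second, let $\pi_n(\varsigma)$ be the probability of $\mathcal E(m_n,c)$ under $f_\varsigma$, averaged over the prior on $\beta$. Fixing finitely many signs adds only a constant to the bound (2.10). Since $n^\kappa\to\infty$, one value of $c$ works for all large $n$, whichever finite set of signs is fixed. By the reverse Fatou lemma, $\limsup_n\pi_n$ has conditional mean at least $c$ given any finite set of signs. Martingale convergence gives $\limsup_n\pi_n\ge c$ almost surely. □

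We turn to the upper bound. The next lemma rests on Stein's identity, used for Gaussian regressors as in Brillinger [16].

**Lemma 2.5.** *Let $\tilde\beta$, $\psi$ and $m$ be nonrandom, with $\psi$ and $\psi'$ bounded and continuous. Put $r=Y-\langle X,\tilde\beta\rangle$ and*

$$\delta=\|\tilde\beta-\beta\|_\Gamma,\qquad A=E\psi'(r),\qquad V_\delta=E\psi(r)^2+\delta^2E\psi'(r)^2.$$

*Suppose that $m^{1+a}/n$ and $E\psi'(r)^2/(nA^2)$ are bounded by a given sequence tending to zero. Then $\hat\beta=\mathrm{Step}(\tilde\beta,\psi,m)$ satisfies, uniformly under these assumptions,*

$$\|\hat\beta-\beta\|_\Gamma^2+m^{-a}\|\hat\beta-\beta\|^2=O_p\Big(\frac{mV_\delta}{nA^2}+m^{1-a-2b}+\frac{m^{1-2a}}n\Big).$$

*The last term is absent if the true eigenfunctions are used.*

*Proof.* Put $\mu=m^{-a}$, $D=\hat\Gamma-\Gamma$ and $\|g\|_\mu^2=\langle g,(\Gamma+\mu)g\rangle$. Gaussianity gives $E\langle\phi_j,Dg\rangle^2\le2\lambda_j\|g\|_\Gamma^2/n$. Hence

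$$E\|(\Gamma+\mu)^{-1}Dg\|^2\le C\|g\|_\Gamma^2\,m^{1+a}/n.\tag{2.11}$$

Summing over $g=\phi_k$ shows that $(\Gamma+\mu)^{-1}D$ is $o_p(1)$ in operator norm. The self-adjoint operator $(\Gamma+\mu)^{-1/2}D(\Gamma+\mu)^{-1/2}$ is similar to it, so $|\langle g,Dg\rangle|\le o_p(1)\|g\|_\mu^2$ for all $g$. With probability tending to one, it follows that $\hat\lambda_m\asymp\hat\lambda_{m+1}\asymp\mu$ and

$$\langle g,\hat\Gamma g\rangle\ge c\|g\|_\mu^2\quad(g\in S),\qquad\|(\hat\Gamma+\mu)^{-1}g\|\le2\|(\Gamma+\mu)^{-1}g\|\quad(g\in L^2).\tag{2.12}$$

*Approximation error.* Let $Q$ be the orthogonal projection onto $S^\perp$. For the true eigenfunctions, $\|Q\beta\|_\mu^2\le Cm^{1-a-2b}$.

For the empirical eigenfunctions, $\|Qg\|\le C\mu\|(\hat\Gamma+\mu)^{-1}g\|$. By (2.11) and (2.12), a nonrandom $g$ therefore satisfies
$$\|QDg\|^2=O_p(\|g\|_\Gamma^2\,m^{1-a}/n).$$
Put $u_k=\sum_{j\le m}\lambda_j^{-k}\gamma_j\phi_j$. From $u_k=(\hat\Gamma-D)u_{k+1}$, we get

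$$\|Qu_k\|\le C\mu\|Qu_{k+1}\|+\|QDu_{k+1}\|.$$

Iterate up to a fixed integer $k_0>b/a$. Condition 2.2 gives
$$\mu^{2k_0}\|u_{k_0}\|^2+\|\beta-u_0\|^2\le Cm^{1-2b},\qquad\mu^k\|u_{k+1}\|_\Gamma\le C\|u_1\|_\Gamma\le C.$$
Consequently,

$$\|Q\beta\|_\mu^2\le C\mu\|Q\beta\|^2=O_p(m^{1-a-2b}+m^{1-2a}/n).\tag{2.13}$$

*Stochastic error.* Write $\langle X,\beta-\tilde\beta\rangle=\delta\zeta$, with $\zeta$ standard normal and taken independent of everything if $\delta=0$. Put $W=n^{-1}\sum_iX_i(\tilde Y_i-\langle X_i,\beta\rangle)$. Then

$$\hat AW=\frac1n\sum_iX_i\{\psi(r_i)-A\delta\zeta_i\}+(A-\hat A)\hat\Gamma(\beta-\tilde\beta).\tag{2.14}$$

By Stein's identity, the summands are centered. The same identity gives $E\zeta^2\psi^2=E\psi^2+2\delta E\zeta\psi\psi'$, and hence $E\zeta^2\psi^2\le4V_\delta$. Also, $A^2\delta^2\le V_\delta$ and

$$E\{\|(\Gamma+\mu)^{-1/2}X\|^2\mid\zeta,\epsilon\}\le Cm+\zeta^2.$$

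After multiplication by $(\Gamma+\mu)^{-1/2}$, the first term of (2.14) therefore has squared norm $O_p(mV_\delta/n)$. The second has squared norm at most
$$C(A-\hat A)^2\langle\beta-\tilde\beta,\hat\Gamma(\beta-\tilde\beta)\rangle=O_p(V_\delta/n).$$
Chebyshev's inequality gives $\hat A/A\to1$ in probability.

Finally, put $g=\hat\beta-(\beta-Q\beta)\in S$. The normal equations give $\langle g,\hat\Gamma g\rangle=\langle g,W+\hat\Gamma Q\beta\rangle$. By (2.12),
$$\|g\|_\mu\le C\|(\Gamma+\mu)^{-1/2}W\|+C\|Q\beta\|_\mu.$$
Combining the bounds proves the lemma. □

**Lemma 2.6.** *Let $\alpha<2$, $h\asymp n^{-1/(\nu+1)}$ and $R=h^{-\nu/(p+1)}$. Suppose that the $r_i$ in (2.2) are independent, with a density $f\in\mathcal F$ satisfying $H_f^2(h)\ge c_1h^\alpha/2$. There is a constant $\theta\in(0,1)$ such that, for $T\in[\theta R/2,\theta R]$, the score $\psi=\psi_{h,T}$ satisfies*

$$P\Big(\int\psi'f\ge ch^{\alpha-1}\Big)\to1,\qquad\int vf=O_p(h^\alpha),\qquad\sup v=O_p(\ell^2),$$

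*uniformly in $f$, where $v=\psi^2+h^2\psi'^2$.*

*Proof.* By Lemma 2.2(iii) and (2.6), for small $\theta$ the region $\theta R+2\le|x|\le R/\theta$ contributes at least $c_1h^\alpha/4$ to $H_f^2(h)$. Put $u=\chi_Tf$. On this region, the Hellinger integrand is at most $|u(x-h)-u(x)|$. Since $Rh^\nu=h^\alpha$, the Cauchy–Schwarz inequality gives

$$\int\{u(x-h)-u(x)\}^2dx\ge ch^{2\alpha}/R=ch^{\alpha+\nu}.\tag{2.15}$$

On $|x|\ge T$, we have $f\le Ch^\nu$ and $|f'|+|u'|\le CG^{1-1/\nu}\le Ch^{\nu-1}$. Moreover,

$$\int_{|x|\ge T}f\le Ch^\alpha,\qquad\int u'^2\le Ch^{\nu-2}\int_{|x|\ge T}G\le Ch^{\alpha+\nu-2}.\tag{2.16}$$

Let $\hat u$ be the unitary Fourier transform of $u$. For any $L>0$, the left side of (2.15) is at most
$$\int_{|h\omega|\le L}h^2\omega^2|\hat u(\omega)|^2d\omega+4L^{-2}h^2\int u'^2.$$
Taking $L$ to be a large constant and using (2.16), we obtain

$$\int h^2\omega^2e^{-h^2\omega^2/2}|\hat u(\omega)|^2d\omega\ge ch^{\alpha+\nu}.\tag{2.17}$$

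Put $A=\int\psi'f=-\int\psi f'$. Integration by parts gives

$$EA=nh\iint\chi_T(x)f'(x)\,u'(y)\,K\Big(\frac{x-y}h\Big)dx\,dy.$$

Substitute $\chi_Tf'=u'-\chi_T'f$. The term containing $u'(x)$ equals $\sqrt{2\pi}\,n$ times the integral in (2.17). It is at least $ch^{\alpha-1}$, because $nh^{\nu+1}\asymp1$. The other term is $O(nh^{2\nu+1})=O(h^\nu)$, which is negligible.

The variable $A$ is a sum of $n$ independent terms bounded in absolute value by $Ch^\nu\chi_T(r_i)$. Its variance is thus at most $Cnh^{2\nu+\alpha}=o(h^{2\alpha-2})$. This proves the first claim.

Since $nh\sup u\le C$, bounding the mean and variance of the sum in (2.2), and of its derivative, gives $Ev(x)\le C\mathbf 1\{|x|\ge T\}$. The second claim follows from (2.16).

The probability that some $r_i$ with $|r_i|\ge T$ has $k$ other such residuals within distance $h$ is at most $nC^k/k!$. This tends to zero for $k=\lceil\ell\rceil$. The Gaussian decay of $K'$ and $K''$ then gives the last claim. □

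**Theorem 2.7 (attainment).** *Let $\hat\beta$ be the estimator (2.4), whose only model parameter is $a+2b$.*

*(1) For every fixed error law, $\hat\beta$ attains the rates (1.1) in probability, uniformly over $\mathcal B$.*

*(2) Under Condition 2.4, uniformly over $\mathcal F^\star$ and $\mathcal B$,*

$$\|\hat\beta-\beta\|^2=O_p\Big(m_n^{1-2b}+\frac{m_n^{1-a}}n\Big),\qquad\mathrm{MSPE}=O_p\Big(m_n^{1-a-2b}+\frac{m_n^{1-2a}}n\Big).$$

*Both bounds are polynomially smaller than (1.1). If $\kappa(2b-a)\le2a$, or if the true eigenfunctions are used, they reduce to the rates in Theorem 2.4, namely*

$$n^{-(1+\kappa)\frac{2b-1}{a+2b}}\quad\text{and}\quad n^{-(1+\kappa)\frac{a+2b-1}{a+2b}}.\tag{2.18}$$

*Proof.* We have $E\psi_0'(Y)\ge c$ uniformly over $\mathcal B$. In part (1), this constant may depend on the error law. It is uniform over $\mathcal F$, because that class is tight. Lemma 2.5 and $a+2b>4$ show that the pilot satisfies $\delta=\|\tilde\beta-\beta\|_\Gamma\le n^{-3/8}$ with probability tending to one. Condition on such a pilot. Then $\delta\le h$ for every candidate.

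Given the second part, put $A=E\psi'(r)$ and $V=Ev(r)\ge V_\delta$ for each candidate. The two sample means in (2.3) have variances at most $V/(nh^2)$ and $V\sup v/n$. There are $O(\ell^2)$ candidates. By Chebyshev's inequality, with probability $1-O(1/\ell)$ all of them satisfy

$$(\bar A-A)^2\le\frac{\ell^3V}{nh^2},\qquad\frac V2\le\bar V\le\frac32\Big(V+\frac{\ell^3\sup v}n\Big).\tag{2.19}$$

For an admissible candidate, (2.19) gives $(\bar A-A)^2\le2\bar A^2/\ell$. Hence, for large $n$,

$$\frac V{nA^2}\le\frac8{\hat N},\qquad\frac{E\psi'(r)^2}{nA^2}\le\frac8{\ell^4}.$$

The Cauchy–Schwarz inequality gives $\hat N\le n/h^2\le n^{5/3}$. Since $a+2b>2(1+a)$, it follows that $\hat m^{1+a}\le Cn^{5/6}$. Lemma 2.5 therefore applies conditionally on the first three parts, and yields

$$\mathrm{MSPE}+\hat m^{-a}\|\hat\beta-\beta\|^2=O_p(\hat m^{1-a-2b}+\hat m^{1-2a}/n).\tag{2.20}$$

The resulting bounds on both losses decrease with $\hat m$. With probability tending to one, $\psi_0$ is admissible and has $\hat N\ge cn$. This proves (1).

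For (2), the residual density is $\tilde f=f*N(0,\delta^2)$, which belongs to $\mathcal F$ with a larger constant $M$. By convexity and Lemma 2.2, its squared Hellinger distance from $f$ is at most $C\delta^\alpha$. Take the candidate bandwidth $h\in[n^{-1/(\nu+1)},2n^{-1/(\nu+1)})$. Since $\delta=o(h)$, the triangle inequality gives $H_{\tilde f}^2(h)\ge c_1h^\alpha/2$ for large $n$.

The grid contains a threshold $T$ as in Lemma 2.6. Note that $nh^\alpha\ge n^{1/3}$. By that lemma and (2.19), the corresponding candidate has $\bar V=O_p(h^\alpha)$ and, with probability tending to one, $\bar A\ge ch^{\alpha-1}$. It is therefore admissible with probability tending to one, and

$$1/\hat N=O_p(h^{2-\alpha}/n)=O_p(n^{-1-\kappa}).$$

The selected candidate has at least as large an $\hat N$, so $1/\hat m=O_p(1/m_n)$. Now use (2.20). Finally, $\kappa(2b-a)\le2a$ implies $m_n^{2b-a}\le Cn$, so the terms containing $1/n$ are dominated. With the true eigenfunctions, they are absent. □

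The next result covers the triangular and Epanechnikov kernels considered in [1].

**Proposition 2.8.** *Let $L_h$ be the convolution of $|\cdot|$ with a symmetric probability density supported in $[-h,h]$, where $h\le1/2$. Let $\hat\beta_h$ be the minimum-norm minimizer of $\sum_iL_h(Y_i-\langle X_i,g\rangle)$ over the span of the first $m$ empirical eigenfunctions. Suppose that the kernel, $h$ and $m$ do not depend on the responses. For every density (2.9) and all large $n$,*

$$\sup_{\beta\in\mathcal B}P\Big\{\|\hat\beta_h-\beta\|^2\ge cn^{-\frac{2b-1}{a+2b}}\Big\}\ge\frac13.$$

*Proof.* The symmetric densities $f_\varsigma$ and $f_0$ agree on $[-1,1]$. Couple errors from these laws so that each pair is either equal or lies on the same side outside $(-1,1)$. Use the same curves and slope for both samples.

Since $L_h(x)=|x|$ for $|x|\ge1/2$, the two objectives differ by a constant on the open set
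$$O=\{g:\max_i|\langle X_i,g-\beta\rangle|<1/2\}.$$
By convexity, if one minimum-norm minimizer lies in $O$, then the two coincide.

With probability tending to one, $\max_i\|X_i\|\le\log n$. In that case $O$ contains the ball about $\beta$ of squared radius $cn^{-(2b-1)/(a+2b)}$. The density $f_0$ satisfies Condition 2.3 for arbitrarily large $\nu$, so Theorem 2.3(1) applies to it with $\alpha>2$. The coupling transfers that lower bound to $f_\varsigma$. □

**Remark 2.9.** No monotone score can reproduce the variance reduction of (2.2). If $|f''|\le M$, Glaeser's inequality $f'^2\le2Mf$ shows that $f\ge f(x)/2$ within distance $\frac14\sqrt{f(x)/M}$ of $x$. Hence $f\le4M^{1/3}\min(F,1-F)^{2/3}$, where $F$ is the distribution function. For bounded, nondecreasing, absolutely continuous $\psi$, integration by parts and the Cauchy–Schwarz inequality give

$$\{E\psi'(\epsilon)\}^2\le34M^{2/3}E\psi(\epsilon)^2.$$

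Thus the variance factor $E\psi^2/(E\psi')^2$, which is optimized over convex losses in [17], is bounded below over all nonnegative kernels and all bandwidths. For the score in Lemma 2.6, it is $O_p(n^{-\kappa})$.

**Remark 2.10.** When $\alpha<2$, the ratio $\bar m_n/m_n$ grows polynomially, because $s(\nu+1-\alpha)>1$. Not knowing the density therefore always has a polynomial cost on the class of Theorem 2.4. Table 1 gives an example.

**Table 1.** MSPE rates for $a=2$, $b=3$ and $\nu=2$.

| Tail envelope | Rate in [1] | Minimax on $\mathcal F^\star$, $f$ unknown | Minimax, $f$ and $\Gamma$ known |
|---|---|---|---|
| Cauchy ($p=1$) | $n^{-7/8}$ | $n^{-7/6}$ | $n^{-14/9}$ |
| $t(3)$ ($p=3$) | $n^{-7/8}$ | $n^{-49/48}$ | $n^{-28/25}$ |

## 3. Algorithm

Although the scores (2.2) are not monotone, the estimator requires no nonconvex optimization. It consists of two principal component regressions and the evaluation of $O(\log^2n)$ candidate scores.

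**Algorithm 1.** Computation of (2.4).

*Input:* the sample, split into four parts, and the exponent $a+2b$.

1. Compute the pilot $\tilde\beta$ on the first part.
2. Form the scores (2.2) from the residuals of the second part.
3. Evaluate (2.3) on the third part, and keep the admissible candidate with the largest $\hat N$.
4. Apply the basic step on the fourth part, with that score and the cutoff $\hat m$.

*Output:* $\hat\beta$.

## 4. Concluding Remarks

A bounded second derivative limits the Fisher information carried by each unit interval, but a heavy tail can supply many informative intervals. For Gaussian curves and $f\in\mathcal F^\star$ with $\nu=2$, an estimator that does not know $f$ can use oscillations down to width $n^{-1/3}$, where each contains about one observation. Theorem 2.4 shows that finer oscillations do not improve the minimax rate. The effective sample size is $n^{1+2/(3p+3)}$, whose exponent increases to $5/3$ as the tails become heavier.

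The gain requires infinitely many oscillations. If $|f''|\le M$ and $f$ has finitely many monotone pieces, then
$$\int f'^2/f\le\sqrt{2M}\int|f'|/\sqrt f<\infty.$$
In particular, we claim no faster rate for the four error laws simulated in [1].

We have not treated non-Gaussian curves. Nor have we determined the exact rate when the eigenfunctions are unknown and $\kappa(2b-a)>2a$, which for $\nu=2$ means $b>a(3p+4)/2$.
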